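# Counting homotopy classes of multirobot coordination at balanced intersections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many homotopy classes of coordination solutions an intersection has. In our setting, $n$ robots move forward along fixed paths across a disc, any two paths cross at most once, and no robot can obstruct two crossings at a time. Let $m$ be the number of crossings, and $F$ the number of those whose two paths have a fixed boundary point on the same side. First, there are always at least $2^F$ classes. If entries and exits alternate along the boundary, this is at least $2^{m/3}$, and the constant $1/3$ is optimal. Second, if the net flow of robots across every curve is $o(n)$, there are $2^{F+o(n^2)}$ classes. Up to this error, the exponent then depends only on the order of the entries and exits. Finally, two-way road networks have $2^{m/2+O(n\log^2 n)}$ classes, and large periodic systems of straight lanes with zero total flow carry asymptotically $2|P|/|P-P|$ bits per crossing, where $P$ is the convex polygon formed by the flow vectors.

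## 1. Introduction

When robots follow fixed paths through an intersection, a joint motion is a monotone path in the coordination space [1]. These motions fall into finitely many homotopy classes [2,3]. Gregoire, Bonnabel and de La Fortelle [4] showed that the classes correspond bijectively to feasible priority graphs, which record who passes first at each conflict. The number $N$ of classes is therefore the size of the discrete search space of a planner, and $\log_2 N$ is the number of bits needed to specify its choice.

Acyclic priority graphs are always feasible [4], but there are at most $n!$ of them. Cyclic ones may or may not deadlock, and a feasibility criterion is given in [5,6]. The size of the search space is usually described by the trivial bound $N\le 2^m\le 2^{n(n-1)/2}$ [5,7]. Recently, Lin et al. [8] showed that cyclic priorities can reduce delays substantially, and enumerated the symmetric feasible ones for two small intersections with point conflicts. To our knowledge, the growth rate of $N$ has not been determined for intersections where some cyclic priorities are feasible and others are not.

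This paper determines it for separated crossings and balanced traffic. Let $H$ be the largest net number of robots crossing a curve drawn in the intersection. Our main result is that, for every $\varepsilon>0$,
$$F\le \log_2 N\le F+\varepsilon n^2+C_\varepsilon\, nH$$
(Theorems 1 and 4). The paths may be curved, and the bounds agree to leading order when $H=o(n)$ and $F$ is of order $n^2$. The term involving $H$ cannot be removed. We also obtain an optimal lower bound on the bits per crossing when entries and exits alternate (Theorem 2), and a nearly linear error term for two-way roads (Theorem 3). The number $F$ itself is not new: for alternating endpoints, Thurston [9] identified it as the number of vertices of a minimal triple crossing diagram. Our contribution is to show that it governs the number of homotopy classes.

Section 2 sets up the model. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 evaluates them on examples, and Section 6 lists open questions.

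## 2. A counting tool: concordant crossings

### 2.1. The separated crossings model

The intersection is a closed topological disc $\Omega$ in the plane. Robot $i$ follows a simple piecewise smooth path $\gamma_i:[0,1]\to\Omega$, which meets $\partial\Omega$ exactly at its *entry* $p_i=\gamma_i(0)$ and its *exit* $q_i=\gamma_i(1)$. Let $\kappa_{ij}\subset[0,1]^2$ be the set of positions $(x_i,x_j)$ at which $i$ and $j$ collide. We assume the following throughout.

**(A1)** The $2n$ endpoints are distinct. Two paths have at most one common point, at which they cross. No three paths share a point.

**(A2)** If $\gamma_i$ and $\gamma_j$ are disjoint, then $\kappa_{ij}=\emptyset$. Otherwise $\kappa_{ij}$ is an open convex set containing the coordinates of the crossing. For each $i$, the projections of the sets $\kappa_{ij}$ on the $x_i$ axis have pairwise disjoint closures contained in $(0,1)$.

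A family of directed paths in a disc that satisfies (A1) is a *layout*. Its number of crossings is $m$.

A *feasible motion* is a continuous, non-decreasing, collision-free map $\varphi:[0,1]\to[0,1]^n$ from $(0,\dots,0)$ to $(1,\dots,1)$. It gives $i$ priority over $j$, written $i\succ j$, if $\varphi_i(t)\ge x_i$ and $\varphi_j(t)\le x_j$ for some $t$ and some $(x_i,x_j)\in\kappa_{ij}$. By [4, Theorems 1 and 2], exactly one of $i\succ j$ and $j\succ i$ holds at each crossing, and two feasible motions are homotopic if and only if they induce the same priorities. Thus $N$ is the number of priority graphs induced by feasible motions.

**Definition 1 (Schedule).** A *passage* is a pair $(i,e)$, where $e$ is a crossing on $\gamma_i$. A *schedule* assigns distinct real times to the $2m$ passages, increasing along each path. At each crossing it gives priority to the robot with the earlier time.

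The next lemma is the usual disjunctive graph description from job shop scheduling [10]; see also [8].

**Lemma 1 (Schedules and motions).** *A priority graph is feasible if and only if it comes from a schedule.*

*Proof.* Given a feasible motion, assign to $(i,e)$ the first time at which $i$ reaches the crossing point $e$. These times increase along each path. The two times at $e$ differ, since there is no collision, and the earlier robot has priority by definition. A small perturbation makes all times distinct.

Conversely, treat the passages of a schedule in chronological order. For $(i,e)$, move robot $i$ alone across the projection interval of $e$ and stop it before the next interval. All other robots are outside their intervals, so no collision occurs. Finally, move every robot to its exit. This motion has the required priorities. ∎

### 2.2. Concordance and net flow: definition and properties

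Fix a base point $o\in\partial\Omega$ that is not an endpoint, and order the boundary counterclockwise from $o$. Path $i$ is *forward* if $p_i<q_i$, and *backward* otherwise. The counterclockwise arc from $p_i$ to $q_i$ lies on the right of $\gamma_i$. Hence a path is forward exactly when $o$ is on its left.

**Definition 2 (Concordant crossing).** A crossing is *concordant* if its two paths are both forward or both backward. The number of concordant crossings is $F$.

Two paths cross exactly when their endpoints interleave, so $m$ and $F$ depend only on the order of the endpoints.

**Definition 3 (Net flow).** For $z\in\Omega$ on no path, let $\psi(z)$ be the number of paths that have $z$ on their right. The *net flow* is $H=\max\psi-\min\psi\ge1$.

The difference $\psi(z)-\psi(z')$ is the signed number of robots crossing any curve that joins $z$ to $z'$. We call a sequence of intersections *balanced* if $H=o(n)$.

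Put $\sigma_{ij}=1$ if $\gamma_j$ crosses $\gamma_i$ from right to left, $\sigma_{ij}=-1$ if it crosses from left to right, and $\sigma_{ij}=0$ if the paths are disjoint. Then $\sigma_{ji}=-\sigma_{ij}$. Brackets below denote indicators.

**Property 1 (Boundary formulas).** *For $z\in\partial\Omega$ other than an endpoint, and for $i\neq j$,*
$$\psi(z)-\psi(o)=\sum_i\big([p_i<z]-[q_i<z]\big),\tag{1}$$
$$\sigma_{ij}=[p_i<p_j]-[q_i<p_j]-[p_i<q_j]+[q_i<q_j].\tag{2}$$

*Proof.* The quantity $[p_i<z]-[q_i<z]$ equals $[z\text{ is right of }\gamma_i]-[o\text{ is right of }\gamma_i]$. Sum it over $i$ to get (1), and compare $z=p_j$ with $z=q_j$ to get (2). ∎

For a set $X$ of crossings and a point $z$ off the paths involved, let $F_X(z)$ count the crossings in $X$ whose two paths both have $z$ on their left or both have it on their right.

**Property 2 (Moving the base point).** *Let $z$ move across $\gamma_i$ at a point $z_0$ that lies on no other path involved in $X$. Suppose that the crossings of $X$ on $\gamma_i$ all come after $z_0$, or all come before it. Then $F_X(z)$ changes by $\pm\sum_{j:\,ij\in X}\sigma_{ij}$. If these crossings are consecutive on $\gamma_i$, the change is at most $H$ in absolute value.*

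*Proof.* Suppose that they come after $z_0$; the other case is symmetric. For $ij\in X$, the point $z_0$ is on the left of $\gamma_j$ exactly when $\sigma_{ij}=1$. So the crossings of one sign start being counted and those of the other sign stop. For consecutive crossings, the sum is the difference of $\psi$ between two points just to the left of $\gamma_i$. ∎

## 3. Freely assignable priorities

### 3.1. Free assignment at concordant crossings

Call a set of crossings *free* if its elements can be given real labels that increase strictly along every path. Every choice of priorities on a free set $X$ extends to a feasible priority graph. Indeed, place the two passages at each $e\in X$ very close to its label, in the chosen order, and interpolate the other passages along each path. Hence
$$N\ge 2^{|X|}\quad\text{for every free set }X.\tag{3}$$

Call a family of paths *sweepable* if the digraph on it with arcs $\{(i,j):\sigma_{ij}=1\}$ has no directed cycle.

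**Lemma 2 (Sweepable families).**

*(a) The crossings between members of a sweepable family form a free set.*

*(b) A family that is not sweepable contains distinct paths $i_1,\dots,i_\ell$, with $\ell\ge3$, such that each $i_s$ crosses $i_{s-1}$ and later crosses $i_{s+1}$, indices being taken modulo $\ell$.*

*Proof.* (a) Consider the plane digraph whose vertices are the crossings of the family and whose edges are the arcs between consecutive crossings. It suffices to show that this digraph is acyclic. Otherwise, take a simple directed cycle enclosing a minimal region.

If a path entered this region, one of its subarcs would join two distinct vertices of the cycle through the region. Together with one of the two parts of the cycle, that subarc would form a directed cycle enclosing a smaller region. So the region is a face. The cycle therefore turns at every vertex, always to the same side. A left turn from $i$ to $j$ means $\sigma_{ij}=1$, and a right turn means $\sigma_{ji}=1$. In both cases the family is not sweepable.

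(b) Take a shortest cycle with $\sigma_{i_si_{s+1}}=1$ for all $s$. Its paths have no other mutual crossings, since an extra arc in either direction would give a shorter cycle. The portions of these paths between their two crossings form a simple closed curve. The remaining portions reach $\partial\Omega$ without meeting this curve again, so they lie outside it.

Traversed counterclockwise, the curve thus turns left at every corner. Let $\eta_s=1$ if this traversal follows the direction of $i_s$, and $\eta_s=-1$ otherwise. Then $\eta_s\eta_{s+1}=\sigma_{i_si_{s+1}}=1$, so all $\eta_s$ are equal. This proves the claim, after reversing the indices if necessary. ∎

**Theorem 1 (Concordant priorities are free).** *Every assignment of priorities to the concordant crossings extends to a feasible priority graph. In particular, $N\ge2^F$.*

*Proof.* If two forward paths cross and $p_i<p_j$, then $p_i<p_j<q_i<q_j$, so $\sigma_{ij}=1$ by (2). Hence the forward paths are sweepable. Reversing two paths preserves their sign, so the backward paths are sweepable too. The two families share no path. By Lemma 2(a), the concordant crossings form a free set. ∎

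### 3.2. Consequences of alternating entries and exits

Entries and exits alternate, for example, when each access road carries one incoming and one outgoing robot and all drive on the same side. For a total order $\prec$ on the paths, put
$$w(\prec)=\sum_{i\prec j}\sigma_{ij}.$$
The next lemma can be deduced from Thurston's triple diagrams [9, Theorem 9 and Lemma 10]. We give a direct proof adapted from his induction.

**Lemma 3 (Triple uncrossing).** *If entries and exits alternate along $\partial\Omega$, then $m\le3F$, and $|w(\prec)|\le F$ for every total order $\prec$.*

*Proof.* All three quantities depend only on the order of the endpoints, and every such order is realized by straight chords. The boundary arc on the right of $\gamma_i$ contains as many entries as exits, so $\sum_j\sigma_{ij}=0$. By Property 2, $F$ does not depend on $o$.

We use induction on $n+F$. Among the open boundary arcs that join the two endpoints of a path, choose one containing the fewest endpoints. If it contains none, delete that path. Alternation is preserved, and $m$, $F$ and $w$ are unchanged.

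Otherwise, by minimality, the endpoints in the arc belong to distinct paths, all of which cross the chosen path. Starting from the entry of the chosen path, the arc begins with an exit followed by an entry. After naming the paths suitably, we obtain three consecutive endpoints $p_a,q_c,p_b$ in counterclockwise order, where $a,b,c$ are distinct and $a$ crosses $b$.

Place $o$ just before $p_a$, and exchange $p_a$ with $p_b$. Alternation is preserved. Both before and after the exchange, $a$ and $b$ are forward and $c$ is backward. By (2), each of $\sigma_{ab},\sigma_{bc},\sigma_{ca}$ decreases by $1$, and no other pair is affected. The paths $a$ and $b$ no longer cross, so $F$ decreases by exactly $1$, while $m$ decreases by at most $3$. A total order agrees with either one or two of the pairs $(a,b),(b,c),(c,a)$, so $w$ changes by $\pm1$. The induction hypothesis gives both inequalities. ∎

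**Theorem 2 (One third of the priorities is free).** *If entries and exits alternate, then $N\ge2^{m/3}$. The constant $1/3$ cannot be increased, even for arbitrarily large intersections with straight paths.*

*Proof.* The inequality follows from Theorem 1 and Lemma 3. Optimality is proved in Example 1 below. ∎

We will also need a version of Lemma 3 without alternation. Let $h_s$ be the number of entries minus the number of exits among the first $s$ endpoints. Define the *defect* of a layout as $D=\sum_{s=0}^{2n-1}|h_s|$.

**Lemma 4 (Sweepable partitions).** *If the paths of a layout are partitioned into sweepable classes, then at most $F+2D$ crossings join two paths of the same class.*

*Proof.* If $\max h_s\ge2$, transpose the adjacent entry and exit at a maximum, which lowers that value by $2$. If $\min h_s\le-1$, raise a minimum in the same way. Each step reduces $\sum_s\operatorname{dist}(h_s,\{0,1\})$ by at least $1$. After at most $D$ steps, the endpoints alternate.

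A step involving two different paths changes each of $F$ and $w$ by at most $1$. A step involving both endpoints of one path changes neither, because that path crosses nothing. Lemma 3 therefore gives $w(\prec)\le F+2D$ for every order.

Order each class so that $\sigma_{ij}\ge0$ whenever $i$ precedes $j$. Concatenate the classes, first in one order and then in the opposite order, keeping their internal orders. In the average of the two values of $w$, the terms between different classes cancel. What remains is the number of crossings within classes. ∎

## 4. A matching upper bound under balanced traffic

Both arguments in this section record a short summary of a schedule and show that it leaves few priorities undecided. This way of counting goes back to Kleitman and Winston [11].

### 4.1. Counting on two-way roads

Start from $n/2$ undirected *roads* satisfying (A1), and replace each by two disjoint nearby paths with opposite directions. We call the result a *two-way network*. Each crossing of two roads becomes a *junction* of four crossings. A robot makes its two passages at a junction consecutively, and the two robots of a road visit its junctions in opposite orders.

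**Theorem 3 (Two-way networks).** *Every two-way network satisfies*
$$\frac m2\le\log_2N\le\frac m2+n\log_2^2n+3n\log_2n.$$

*Proof.* Choose $o$ outside the thin strips between the two paths of each road. Each road then has one forward and one backward path. So $F=m/2$, and Theorem 1 gives the lower bound.

For the upper bound, fix a schedule and ignore roads without junctions. A robot has *reached* a junction once it has made one passage there, and *cleared* it once it has made both. For a road $a$, let $T_a$ be the first time at which each of its junctions has been reached by at least one of its two robots. The times $T_a$ are distinct. Before $T_a$, no junction has been reached by both robots of $a$, since they would then have covered all its junctions between them.

Record the order of the times $T_a$, using at most $n\log_2n$ bits. Split the roads into an early half and a late half according to this order, and let $t$ be the largest $T_a$ in the early half. Record how many passages each robot has made by time $t$. Repeat within each half, recording only the robots of that half. There are at most $\log_2n$ levels, and each costs at most $n\log_2n$ bits.

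Consider a junction, and the split at which its two roads are separated. Suppose that no robot is between its two passages at this junction at the corresponding time $t$. Then $x\ge1$ robots of the early road have cleared it, and $y\ge1$ robots of the late road have not reached it. A robot that has cleared the junction has priority over one that has not reached it. So the record determines
$$xy+(2-x)(2-y)\ge2$$
of the four priorities.

At each level, at most $n$ junctions have a robot between its two passages. In total, at most $m/2+2n\log_2n$ priorities remain undecided. Adding the length of the record gives the bound. ∎

**Corollary 1 (Pairwise crossing paths).** *Over all intersections with $n$ pairwise crossing paths, the minimum of $\log_2N$ is $n^2/4+O(n\log^2n)$. The same holds if the paths must be straight.*

*Proof.* With $f$ forward paths, $F=\binom f2+\binom{n-f}2\ge n(n-2)/4$. This gives the lower bound.

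For even $n$, take $n/2$ lines in general position and a disc containing all their crossings. Add an oppositely directed copy of each line, turned through a very small angle about a point of the line that lies in the disc beyond all its crossings. The $n$ paths cross pairwise. Apart from the $n/2$ crossings between a line and its copy, the orders of passages are those of a two-way network with at most $n^2/2$ crossings. The upper bound of Theorem 3 uses only these orders, and the extra crossings cost at most $n/2$ bits.

For odd $n$, delete a path from the construction for $n+1$. This does not increase $N$, since any schedule extends by letting the deleted robot go last. ∎

### 4.2. Counting under small net flow

In general, robots do not come in opposite pairs. We instead cut time into slots and the intersection into cells. We then show that, for a suitable number of slots, the robots crossing a cell during one slot behave essentially like a sweepable family, so that Lemma 4 applies.

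#### 4.2.1. A sampled version of the partition bound

**Lemma 5 (Local bound).** *Consider a layout with $\nu\ge1$ paths, net flow at most $H$, and $F_0$ concordant crossings. Partition its paths into arbitrary classes, and let $U$ be the set of crossings within classes. Suppose that a subset $U'\subset U$ carries real labels that are non-decreasing along each path, and that each label is used at most $\mu$ times, where $\mu\ge1$. Then, for every $K\ge2$,*
$$|U|\le F_0+4H\nu+\frac{8\nu^2}{\sqrt K}+2K\,|U\setminus U'|+K^2\nu\sqrt{2\mu}.\tag{4}$$

*Proof.* Put $\alpha=K/\nu$ and $\theta=\alpha\sqrt{2\mu}$. If $\theta>1/2$, then $|U|\le\nu^2/2\le K\nu\sqrt{2\mu}$ and we are done. So assume $\theta\le1/2$, which implies $\alpha<1$. Form a sample $Y$ by keeping each path independently with probability $\alpha$, and keep the same base point.

View the crossings with a given label as the edges of a graph on the paths. An *obstruction* is either the pair of paths of a crossing in $U\setminus U'$, or a cycle in one of these graphs. For each obstruction whose paths all lie in $Y$, move one of its paths to a class of its own.

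The resulting classes of $Y$ are sweepable. Otherwise, Lemma 2(b) would give a cyclic sequence of crossings within one class, all in $U'$, whose labels never decrease. These labels would be equal, so the class would still contain an obstruction.

Each move separates at most $|Y|$ pairs. Let $B$ be the number of obstructions in $Y$, and let $U(Y)$ be the set of crossings of $U$ between sampled paths. Lemma 4 gives
$$|U(Y)|\le F(Y)+2D(Y)+B\,|Y|.\tag{5}$$
We take expectations. Clearly $\mathbb E|U(Y)|=\alpha^2|U|$ and $\mathbb E F(Y)=\alpha^2F_0$.

For the defect, fix an endpoint $z$. The number of sampled entries minus sampled exits strictly before $z$ is
$$\sum_i[i\in Y]\big([p_i<z]-[q_i<z]\big).$$
By (1), its mean is at most $\alpha H$ in absolute value, and its variance is at most $\alpha\nu=K$. Forcing the path of $z$ into $Y$ changes this sum by at most $1$. Each of the $2\nu$ endpoints is sampled with probability $\alpha$, so
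$$2\,\mathbb E D(Y)\le4\nu\alpha\big(\alpha H+\sqrt K+1\big)\le\alpha^2\Big(4H\nu+\frac{8\nu^2}{\sqrt K}\Big).$$

An obstruction with $\ell$ paths contributes at most $\alpha^\ell(\ell+K)\le\ell K\alpha^\ell$ to $\mathbb E(B|Y|)$. The pairs therefore contribute at most $2K\alpha^2|U\setminus U'|$.

A graph with $g$ edges and adjacency matrix $A$ has at most $\operatorname{tr}(A^\ell)/(2\ell)\le(2g)^{\ell/2}/(2\ell)$ cycles of length $\ell$. Let $g_\lambda\le\mu$ be the number of crossings with label $\lambda$. Since $\sum_\lambda2g_\lambda\le\nu^2$, the cycles contribute at most
$$\frac K2\sum_\lambda\sum_{\ell\ge3}(2g_\lambda\alpha^2)^{\ell/2}\le\frac K2\,\alpha^2\nu^2\frac{\theta}{1-\theta}\le\alpha^2K^2\nu\sqrt{2\mu}.$$
Dividing the expectation of (5) by $\alpha^2$ proves (4). ∎

#### 4.2.2. Cutting the intersection into cells

Let $1\le r<n$. Choose a set $S$ of paths by taking each one independently with probability $r/n$. These paths cut $\Omega$ into closed discs, called *cells*. A path outside $S$ crosses each member of $S$ at most once, so it meets each cell in at most one arc, called a *piece*. The $\nu_\Delta$ pieces in a cell $\Delta$ form a layout. Its function $\psi$ differs from the original one by a constant on the interior of $\Delta$, so its net flow is at most $H$.

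The next lemma is a standard kind of random sampling estimate [12]. It uses the *zone theorem* for pseudolines [13,14]: there is an absolute constant $c$ such that, in an arrangement of $s$ pseudolines, the faces met by one additional pseudoline have at most $cs$ sides in total.

**Lemma 6 (Cell sizes).** *For an absolute constant $c_0$,*
$$\mathbb E\sum_\Delta\nu_\Delta\le2rn,\qquad\mathbb E\sum_\Delta\nu_\Delta^2\le c_0n^2.$$

*Proof.* Each path has at most $|S|+1$ pieces, which gives the first bound.

For the second, map $\Omega$ homeomorphically onto a round disc, in such a way that the straight lines through the pairs $p_i,q_i$ are in general position. Extend each path outside the disc along its line. Two paths cross inside the disc exactly when their lines do. Hence the extended curves cross pairwise exactly once, and form an arrangement of pseudolines.

For distinct $i,j\notin S$, let $W_{ij}(S)$ be the number of cells met by both, and put $W_{ij}(S)=0$ in all other cases. These cells lie in distinct faces of the extended arrangement of $S$, since any two cells visited by $i$ lie on different sides of some member of $S$. Adding $j$ splits each such face in two. The curve $i$ meets at least one of the halves, and that half has a side on $j$.

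Thus $W_{ij}(S)\le Z_{ij}(S\cup\{j\})$, where $Z_{ij}(S')$ counts the sides on $j$ of the faces of $S'$ met by $i$. For $j\notin S$, the probability of drawing $S$ is at most $n/r$ times that of drawing $S\cup\{j\}$. By the zone theorem,
$$\mathbb E\sum_jW_{ij}(S)\le\frac nr\,\mathbb E\Big([i\notin S]\sum_{j\in S}Z_{ij}(S)\Big)\le\frac nr\,c\,\mathbb E|S|=cn.$$
Summing over $i$ gives $\mathbb E\sum_\Delta\nu_\Delta(\nu_\Delta-1)\le cn^2$. Take $c_0=c+2$. ∎

#### 4.2.3. Tied crossings and the number of classes

Assume $m\ge1$, and rank the passages of a schedule from $1$ to $2m$. The *$k$-slot* of the passage of rank $\rho$ is $\lceil k\rho/(2m)\rceil$. Let $U_k$ be the set of crossings whose two passages lie in the same $k$-slot. We call these crossings *tied*.

If $k$ divides $k'$, then $U_{k'}\subset U_k$. A $k$-slot contains at most $2m/k+1$ passages, and hence at most $n^2/k$ tied crossings when $k\le n^2$.

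**Proposition 1 (Few ties).** *For every $\varepsilon\in(0,1)$ there are constants $k$ and $C$ such that every schedule of every intersection satisfies*
$$|U_k|\le F+\varepsilon n^2+CnH.$$

*Proof.* We first compare two scales. Let $K\ge2$ and $1\le r<n$, and let $k$ divide $k'\le n^2$. We claim that
$$|U_k|\le F+15rnH+\Big(\frac{8c_0}{\sqrt K}+\frac{2k}r+\frac{3K^2r}{\sqrt{k'}}\Big)n^2+2K\,|U_k\setminus U_{k'}|.\tag{6}$$
Draw $S$ as above, and let $X_\Delta$ be the set of crossings in the interior of the cell $\Delta$.

*Exceptional crossings.* Call a piece *mixed* if its passages in the interior of its cell occupy more than one $k$-slot. Call a crossing *exceptional* if it lies on a path of $S$ or on a mixed piece. The expected number of crossings on paths of $S$ is at most $rn$.

Along any path, the slot changes at most $k-1$ times. Starting from such a change and moving in either direction, the expected number of crossings met before the first path of $S$ is at most $n/r$. The expected number of exceptional crossings is therefore at most
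$$rn+2kn^2/r.\tag{7}$$

*Base points of the cells.* Each cell has a base point $o_\Delta\in\partial\Delta$ such that
$$F_{X_\Delta}(o_\Delta)\le F_{X_\Delta}(o)+3H\nu_\Delta.\tag{8}$$
If $S=\emptyset$, take $o_\Delta=o$. Otherwise, some path of $S$ contains an arc of $\partial\Delta$. Choose $o_\Delta$ on this arc and on no other path. Move from $o$ along $\partial\Omega$ to the entry of that path, and then along the path to $o_\Delta$.

This route meets the paths outside $S$ one at a time, meets each at most three times, and avoids the interior of $\Delta$. The crossings of $X_\Delta$ on any such path are consecutive and lie on one side of each meeting point. So Property 2 gives (8). The left side of (8) is the number of concordant crossings of the layout in $\Delta$ with base point $o_\Delta$.

*Applying the local bound.* In each cell, group the unmixed pieces according to their $k$-slot. Put each mixed piece, and each piece without interior crossings, in a class of its own. Let $U_\Delta$ be the set of crossings within classes. Then $U_\Delta\subset U_k$, and every non-exceptional crossing of $U_k$ belongs to some $U_\Delta$.

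Label the crossings of $U'_\Delta=U_\Delta\cap U_{k'}$ by their $k'$-slot. Lemma 5 applies with $\mu=n^2/k'$. Together with (8), it gives
$$|U_\Delta|\le F_{X_\Delta}(o)+7H\nu_\Delta+\frac{8\nu_\Delta^2}{\sqrt K}+2K\,|U_\Delta\setminus U_{k'}|+K^2\nu_\Delta\,n\sqrt{2/k'}.$$
The sets $X_\Delta$ are disjoint, so $\sum_\Delta F_{X_\Delta}(o)\le F$. Sum over the cells, take expectations using Lemma 6, and add (7). Since $H\ge1$, this proves (6).

*Choosing the scale.* We use a pigeonhole argument over scales, as in proofs of Szemerédi's regularity lemma. Choose $K\ge2$ with $8c_0/\sqrt K\le\varepsilon/4$, and put $J=\lceil4K/\varepsilon\rceil$. Starting from $k_1=1$, define $r_j=\lceil8k_j/\varepsilon\rceil$, and let $k_{j+1}$ be a multiple of $k_j$ with
$$3K^2r_j/\sqrt{k_{j+1}}\le\varepsilon/4.$$
These numbers depend only on $\varepsilon$, and $k_{j+1}>r_j$.

The sets $U_{k_j}$ are nested and have at most $n^2/2$ elements. Hence some $j\le J$ satisfies $|U_{k_j}\setminus U_{k_{j+1}}|\le n^2/(2J)$. If $n>k_{J+1}$, applying (6) with $k_j$, $k_{j+1}$ and $r_j$ yields
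$$|U_{k_J}|\le|U_{k_j}|\le F+15r_JnH+\varepsilon n^2.$$
If $n\le k_{J+1}$, then $|U_{k_J}|\le n^2\le k_{J+1}nH$. So we may take $k=k_J$ and $C=\max(15r_J,k_{J+1})$. ∎

**Theorem 4 (Number of homotopy classes).** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that every intersection satisfying (A1) and (A2) has*
$$F\le\log_2N\le F+\varepsilon n^2+C_\varepsilon\,nH.$$
*In particular, $N=2^{F+o(n^2)}$ for balanced intersections.*

*Proof.* The lower bound is Theorem 1. For the upper bound, we may assume $m\ge1$ and $\varepsilon<1$. Take $k$ and $C$ from Proposition 1 for $\varepsilon/2$.

Given a schedule, record how many passages each robot makes in each $k$-slot. There are at most $n^{kn}$ such records. Slots are non-decreasing along each path, so the record determines the slot of every passage. It therefore determines $U_k$ and every priority outside $U_k$. By Lemma 1 and Proposition 1,
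$$\log_2N\le kn\log_2n+F+\tfrac\varepsilon2n^2+CnH.$$
Finally, $k\log_2n\le\varepsilon n/2+C'$ for a constant $C'$ depending only on $\varepsilon$, and $H\ge1$. ∎

## 5. Illustration of the counting formula

Let $v_1,\dots,v_d$ be nonzero *flow vectors* that span the plane and sum to zero. Sorted by angle, they are the edges of a convex polygon $P$. Write $|P|$ for its area, and $P-P=\{x-y:x,y\in P\}$.

For each $a$, take the parallel lanes $\det(v_a,z)\in\mathbb Z+c_a$, directed by $v_a$. They have density $\|v_a\|$ per unit width. Let $\Omega$ be a disc of radius $R$, with one robot on each lane that crosses it. The offsets $c_a$ and the robot sizes may depend on $R$, provided that (A1) and (A2) hold.

**Proposition 2 (Periodic lanes).** *As $R\to\infty$,*
$$\frac{\log_2N}{m}\longrightarrow\frac{2|P|}{|P-P|}.$$

*Proof.* Up to an additive constant, $\psi(z)=-\sum_a\lfloor\det(v_a,z)-c_a\rfloor$. Since $\sum_av_a=0$, this is a constant plus a sum of $d$ fractional parts. Thus $H\le d$. Also $n=\Theta(R)$, so Theorem 4 gives $\log_2N=F+o(R^2)$.

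Families $a$ and $b$ have $\pi R^2|\det(v_a,v_b)|+O(R)$ crossings. The sum $\sum_{a<b}|\det(v_a,v_b)|$ is the area of the zonotope $\sum_a[0,v_a]$. This zonotope has the same edges as $P-P$, so it is a translate of $P-P$. Hence
$$m=\pi R^2|P-P|+O(R).$$

To compute $F$, extend the lanes to full lines. Move $o$ to infinity along a ray outside the disc, in a generic direction $u$. The ray crosses each line at most once, so the argument of Property 2 shows that the count changes by at most $nH=O(R)$. Far along the ray, the side of a lane on which the point lies is determined by the sign of $\det(v_a,u)$.

The two sign classes are the edges of two complementary boundary chains of $P$. For each chain, the shoelace formula shows that the sum of $|\det(v_a,v_b)|$ over its pairs of edges is twice the area between the chain and its chord. These two areas add up to $|P|$. Thus $F=2\pi R^2|P|+O(R)$. ∎

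The Brunn–Minkowski and Rogers–Shephard inequalities [15] give $4|P|\le|P-P|\le6|P|$. Equality holds on the left exactly for centrally symmetric $P$, and on the right exactly for triangles. So the limit always lies between $1/3$ and $1/2$. A grid of alternating one-way streets, for which $P$ is a square, has half a bit per crossing.

**Example 1 (Three lane families).** Take $d=3$, so that $P$ is a triangle. Start with $c_1=c_2=c_3=0$. Off the lanes, the three fractional parts sum to $1$ or $2$, so $\psi$ takes only two values. Choose a boundary circle that avoids the triple points and is tangent to no lane. By (1), entries and exits alternate on it. A small change in $c_3$ removes the triple points and preserves the order of the endpoints. With small enough robots, Proposition 2 gives $\log_2N/m\to1/3$. This proves the optimality claimed in Theorem 2.

**Example 2 (Random directions).** Fix any $n$ undirected paths and robots satisfying (A1) and (A2), and direct each path by an independent fair coin. Each difference $\psi(z)-\psi(o)$ is a sum of at most $n$ independent signs, and the paths cut $\Omega$ into $O(n^2)$ faces. Hoeffding's inequality gives $H=O(\sqrt{n\log n})$ with probability tending to $1$. Moreover, $F$ is a sum of $m$ pairwise independent fair bits, so it has mean $m/2$ and variance $m/4$. By Theorem 4, $\log_2N=m/2+o(n^2)$ in probability.

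**Example 3 (Circulating traffic).** Let $n$ be odd. Take the tangents to the unit circle at the angles $\theta_i=2\pi i/n$, for $0\le i<n$, directed counterclockwise, inside a large concentric disc. They cross pairwise and their endpoints alternate. The first $n$ endpoints belong to distinct paths, so there are $(n\pm1)/2$ forward paths, and $F=(n-1)^2/4$.

Along path $i$, the polar angle increases within $(\theta_i-\pi/2,\theta_i+\pi/2)$. If $|i-j|\le(n-1)/2$, both paths reach their crossing at the value $(\theta_i+\theta_j)/2$. With these values as labels, such crossings form a free set. By (3),
$$\log_2N\ge\frac{(n-1)(3n-1)}8=F+\frac{n^2-1}8.$$
So the net flow term in Theorem 4 cannot be dropped, even when entries and exits alternate.

## 6. Conclusions and perspectives

For balanced intersections with separated crossings, the number of homotopy classes is $2^{F+o(n^2)}$, and $F$ is read off the order of the entries and exits in quadratic time. One explicit construction attains this count up to the error term: split the robots into forward and backward ones, and choose priorities arbitrarily within each group. Equivalently, priorities drawn by independent fair coins are feasible with probability $2^{-(m-F)+o(n^2)}$.

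Three questions remain open. The first is to find a formula for unbalanced traffic, where Example 3 shows that circulation can create many more classes. We also do not know whether $N\ge2^{m/3}$ holds without alternation. The second concerns the error term. The proof of Theorem 4 gives a very slow rate, and the polynomial saving of Theorem 3 may extend to all intersections of bounded net flow. The third is to relax (A2). If all robots must pass through one exclusive zone, there are exactly $n!$ classes, and it would be useful to know how the count falls to this value as the robots grow.
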